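# Active Structure Learning with Confounders, Selection and Feedback via Pivots

Claude

*Autonomous unpublished manuscript*

## Abstract

Instance-wise guarantees for intervention design compare a policy with the smallest set of experiments that would verify the true graph. Such guarantees are known for causally sufficient systems. We prove them for systems that may have latent confounders, selection bias and feedback. The input is the partial ancestral graph, and a single-node intervention reveals the edge marks at its target.

We first show that every graph $H$ has a unique minimal verifying set, and that this set can be computed in polynomial time. We then give a deterministic polynomial-time policy that identifies $H$ with $O(\hat m(H)\log n)$ interventions on $n$ variables. Here $\hat m(H)$ is the largest verification number among $H$ and the equivalent graphs obtained by removing some of its confounding, selection or feedback. Consequently, under every bound on these three phenomena, this one policy is within a factor $O(\log n)$ of the best worst-case cost.

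The logarithm is necessary, and $\hat m(H)$ cannot be replaced by the verification number of $H$ itself. We also disprove a 2005 conjecture of Zhang and Spirtes on transformations between equivalent ancestral graphs.

## 1 Introduction

Observational data determine a causal graph only up to an equivalence class, and experiments are needed to choose among its members. Squires et al. (2020) proposed to judge an experimental policy on each graph $D$ against $m(D)$, the least number of single-node interventions that verify $D$. They proved that $m(D)$ is at least half the size of the largest undirected clique of the essential graph, rounded down. They also gave a policy within a logarithmic factor of $m(D)$ for a class of skeletons. Porwal et al. (2022) strengthened the lower bound. Choo et al. (2022) computed $m(D)$ exactly and obtained a factor $O(\log n)$ for all DAGs.

This theory assumes causal sufficiency, which for Squires et al. excludes latent confounders, selection bias and feedback. An experimenter can rarely be sure of that assumption. Adaptive policies have been proposed for systems with confounders (Wang et al., 2022), but we know of no published guarantee of the above kind for them. In this work we allow latent confounders throughout, together with selection, feedback, both or neither.

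**Verification.** Call a vertex a *pivot* of a graph $H$ if some other equivalent graph differs from $H$ only in the marks at that vertex. Any verifying set must contain every pivot. We prove that the pivots also suffice (Theorem 1). For DAGs, the analogous result can be derived from the fact that equivalent graphs are joined by local changes with no detours. Zhang and Spirtes (2005) conjectured the same for ancestral graphs. We show that their conjecture is false (Proposition 2), so a different argument is needed.

**Intervention policy.** We give a three-phase policy that uses $O(\hat m(H)\log n)$ interventions (Theorem 2). The benchmark $\hat m(H)$ involves only equivalent graphs that are no more complicated than $H$. Thus the policy is not charged for heavily confounded members of the class unless the truth is itself heavily confounded. It is within $O(\log n)$ of minimax optimal on every equivalence class, and simultaneously on every subfamily defined by limiting confounding, selection and feedback (Corollary 1).

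**Lower bounds.** The logarithmic factor cannot be removed. Moreover, with confounders, a clique of size $n$ can sometimes be verified with $O(\log n)$ interventions, while every policy has an instance on which it loses a factor $\Omega(n/\log^2 n)$ against $m(H)$ (Theorem 3). So the clique bound and the logarithmic ratio both fail for $m$. Both hold for $\hat m$.

## 2 Preliminaries

All graphs in this section are on a set $V$ of $n\ge2$ observed variables, unless stated otherwise. A *mixed graph* is a simple graph in which each edge has a tail or an arrowhead at each end. Its edges are directed ($x\to y$), bidirected ($x\leftrightarrow y$) or undirected ($x-y$). We write $x\mathrel{*\!\!\to}y$ for an edge with an arrowhead at $y$. Vertices joined by a bidirected edge are *spouses*.

For adjacent $x,y$, the pair $(x,y)$ denotes the mark at $x$, and $T(H)$ is the set of tails of $H$. A *tail path* is a path $v_0,\dots,v_r$ with every $(v_i,v_{i+1})\in T(H)$. We write $\mathrm{de}_H(v)$ for the set of vertices reachable from $v$ by tail paths, including $v$.

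**MAGs and Markov equivalence.** An inner vertex of a path is a *collider* if both of its marks on the path are arrowheads. A path $a,b,c$ is *unshielded* if $a$ and $c$ are nonadjacent. A path between $a$ and $b$ is *inducing* if each inner vertex $v$ is a collider and $\mathrm{de}(v)$ contains $a$ or $b$. A *maximal ancestral graph* (MAG; Richardson and Spirtes, 2002) satisfies:

- **(A1)** if $y\in\mathrm{de}(x)$ is adjacent to $x$, then $(x,y)$ is a tail;
- **(A2)** no endpoint of an undirected edge has an arrowhead;
- **(A3)** no inducing path joins nonadjacent vertices.

A graph satisfying (A1) and (A2) is *ancestral*. Two MAGs are *equivalent* if they have the same m-separations. A path $z,q_1,\dots,q_r,x,y$ with $r\ge1$ is *discriminating for $x$* if $z$ and $y$ are nonadjacent and each $q_i$ is a collider on the path and a parent of $y$.

**Lemma 1** (Spirtes and Richardson, 1996). *Two MAGs are equivalent iff they have the same skeleton and the same unshielded colliders, and, on every path that is discriminating for a vertex in both, that vertex is a collider in both or in neither.*

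Equivalence can be tested in polynomial time (Ali et al., 2009).

**Structure of PAGs.** The *partial ancestral graph* (PAG) $P$ of an equivalence class shows the marks common to all members and has a circle in place of every other mark. Let $P^\circ$ be the undirected graph on $V$ formed by the edges with two circles. An orientation of an undirected graph is *moral* if it is acyclic and has no unshielded collider.

**Lemma 2** (Zhang, 2008). *The graph $P^\circ$ is chordal. Orient it morally, and complete each edge of $P$ with exactly one circle to a directed edge. The result is a MAG with PAG $P$.*

We call these MAGs *canonical*. An *arc* of a MAG is an edge $x\to y$ such that $x$ lies on no undirected edge. The next lemma is due to Zhang and Spirtes (2005) for MAGs without undirected edges. Appendix A checks that their argument applies in general.

**Lemma 3.** *Let $x\to y$ be an arc of a MAG. Replacing it by $x\leftrightarrow y$ gives an equivalent MAG if:*

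- **(t1)** *there is no other directed path from $x$ to $y$;*
- **(t2)** *every $z$ with $z\mathrel{*\!\!\to}x$ is adjacent to $y$;*
- **(t3)** *no discriminating path for $x$ ends with $x,y$.*

**Feedback.** The *blocks* of a mixed graph are the connected components of its undirected part, including singletons. A block is *free* if none of its vertices has an arrowhead. It is a *loop* if it is a clique whose vertices all have the same parents and the same spouses. Under (A1) there is a *topological order*, meaning a linear order in which blocks are intervals and directed edges point forward.

**Definition 1.** Let every block of $H$ be free or a loop. A *resolution* of $H$ directs the edges of each non-free block along a linear order. We call $H$ a *$\sigma$-MAG* if some resolution is a MAG.

All resolutions of a $\sigma$-MAG are equivalent MAGs (Lemma 7), and we call their PAG the PAG of $H$. The notion of a $\sigma$-MAG is due to Yao and Mooij (2025). Definition 1 is a description suited to our proofs, and Proposition 1 justifies it.

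Fix a PAG $P$, and decide whether selection and feedback are allowed. A block with at least two vertices is *admissible* if it is free and selection is allowed, or if it is a loop and feedback is allowed. Singletons are always admissible. The *hypothesis class* $\mathcal H$ consists of the $\sigma$-MAGs with PAG $P$ whose blocks are admissible. We assume it is nonempty. Our results hold for each of the four choices.

Let $\mathcal G$ be a directed graph, possibly cyclic, on $V$, some latent vertices and a set $S$ of selection vertices. Its independences are given by $\sigma$-separation (Forré and Mooij, 2017). Define $H(\mathcal G)$ by joining $x,y\in V$ if no set $C\cup S$ with $C\subseteq V\setminus\{x,y\}$ separates them. The mark $(x,y)$ is a tail iff $x$ is an ancestor of $y$ or of $S$.

**Proposition 1.**

1. *$H(\mathcal G)$ is a $\sigma$-MAG whose resolutions encode the $\sigma$-separations on $V$ given $S$. Its blocks are admissible if $\mathcal G$ has selection vertices and cycles only when they are allowed.*
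2. *Every member of $\mathcal H$ arises from such a $\mathcal G$.*
3. *Add an intervention indicator $r\to v$ to $\mathcal G$. A neighbor $w$ of $v$ in $H(\mathcal G)$ is $\sigma$-connected to $r$ given $S$ iff $(v,w)$ is a tail.*

**Intervention policies.** A policy knows $\mathcal H$ and must identify the true $H\in\mathcal H$. An intervention on $v$ reveals the marks of $H$ at $v$, as in Wang et al. (2022). By Proposition 1, under faithfulness and with selection acting after the intervention, this amounts to observing which neighbors of $v$ change their marginal distribution. A policy chooses targets adaptively and stops when only one member of $\mathcal H$ fits the answers. We write $\iota_H(\pi)$ for the expected number of interventions that policy $\pi$ uses on $H$.

## 3 The minimal verifying set

In this section we determine which sets of interventions verify a given graph. All proofs are in the appendices. The first definition carries over from Squires et al. (2020).

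**Definition 2.** A set $I\subseteq V$ is a *verifying intervention set* (VIS) for $H\in\mathcal H$ if no other member of $\mathcal H$ has the same marks at every vertex of $I$. The least size of a VIS is $m(H)$.

Every policy uses at least $m(H)$ interventions on $H$.

**Definition 3.** A vertex $v$ is a *pivot* of $H$ if some other member of $\mathcal H$ differs from $H$ only in marks at $v$.

For example, take $a\to b\to c\to d$. If only confounders are allowed, the only pivot is $a$, because of $a\leftrightarrow b\to c\to d$. If selection or feedback is allowed, then $b$ is also a pivot, because of $a-b\to c\to d$.

There can be exponentially many ways to change the marks at $v$. We need only four kinds of *move*:

- **(M1)** for some vertex $w$, replace $v\leftrightarrow c$ by $v\to c$ for all spouses $c\in\mathrm{de}_H(w)$;
- **(M2)** direct all undirected edges at $v$ into $v$;
- **(M3)** for some block $B$, make all directed edges from $v$ to $B$ bidirected;
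- **(M4)** for some block $B$, make all directed edges from $B$ to $v$ undirected.

**Theorem 1.** *A set is a VIS for $H\in\mathcal H$ iff it contains every pivot of $H$. A vertex is a pivot iff some move at it produces another member of $\mathcal H$. In particular, the minimal VIS is unique and can be computed in polynomial time.*

Equivalent DAGs can be transformed into each other by reversing only edges on which they differ (Chickering, 1995). For MAGs without undirected edges, Zhang and Spirtes (2005, Section 2.3) conjectured that one can likewise pass between equivalent graphs, within their class, by changing each differing mark once. This would imply the first sentence of Theorem 1 for those MAGs.

**Proposition 2.** *There are two distinct equivalent MAGs on ten vertices, without undirected edges, such that changing any single mark on which they differ, in either graph, leaves the equivalence class.*

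## 4 A three-phase intervention policy

We now turn to an unknown $H$, beginning with the benchmark.

**Definition 4.** A graph $N$ is a *simplification* of $H$, written $N\preceq H$, if it is obtained by replacing some, possibly none, of the bidirected and undirected edges of $H$ by directed edges. The *hereditary verification number* is
$$\hat m(H)=\max\{m(N):N\in\mathcal H,\ N\preceq H\}.$$

If all bidirected and undirected edges of $H$ already appear in $P$, then $\hat m(H)=m(H)$. This includes every DAG.

The policy first finds a canonical simplification of $H$, then restores the missing arrowheads, and finally restores the missing tails.

**Algorithm 1: Pivot Policy**

1. Find a canonical MAG $L\preceq H$.
2. Use Algorithm 2 to find the MAG $M$ with $T(M)=T(H)\cap T(L)$.
3. Find the directed edges of $M$ that are undirected in $H$, and return $H$.

**First phase.** We run the DAG policy of Choo et al. (2022) on $P^\circ$, as if the system were causally sufficient. When it asks for $v$, we intervene on $v$. We report each still undirected edge at $v$ as incoming if $H$ has an arrowhead there, and as outgoing otherwise. Edges that the simulation has already directed are reported unchanged. These answers may be false for $H$. However, they are always true for some DAG that contains every directed edge of $H$ in $P^\circ$, and the final such DAG defines $L$.

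**Second phase.** The graph $M$ is $L$ with some arcs made bidirected. An intervention on $p$ gives the marks of $M$ at $p$, from which we can compute $\mathrm{de}_M(p)$. Let $Q$ be the set of targets used so far in this phase. The working graph $N$ is obtained from $L$ by making an arc $u\to w$ bidirected whenever
$$u\in\mathrm{de}_M(p)\quad\text{and}\quad w\notin\mathrm{de}_M(p)\qquad\text{for some }p\in Q.\tag{1}$$

We also keep a growing set of *certified* arcs. Write $x\Rightarrow v$ if $x=v$ or a path of certified arcs leads from $x$ to $v$. An arc $x\to y$ of $N$ becomes certified when one of the following applies:

- **(C1)** it satisfies (t1) in $N$, but violates (t2) or (t3);
- **(C2)** $x\Rightarrow y$;
- **(C3)** $x\Rightarrow p$ and $y\in\mathrm{de}_M(p)$ for some $p\in Q$.

**Definition 5.** The *shadow* of $v$ is the set of uncertified arcs $x\to y$ of $N$ with $x\Rightarrow v$ and $y\in\mathrm{de}_N(v)$.

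If an intervention on $v$ agrees with $N$, it certifies the whole shadow of $v$.

**Algorithm 2: Scan**

1. Fix a topological order of $L$. Set $Q=\emptyset$ and $N=L$, and apply (C1)–(C3) exhaustively.
2. For $\theta=2^J,2^{J-1},\dots,1$, where $J=\lfloor\log_2(n^2/2)\rfloor$, visit the vertices $v$ from first to last:
   - If the shadow of $v$ has at least $\theta$ arcs, intervene on $v$, add it to $Q$, update $N$, and apply (C1)–(C3) exhaustively.
3. Return $N$.

The analysis uses pivots twice. The shadows of the pivots of $N$ cover all uncertified arcs, which limits the number of interventions in a pass that agree with $N$. An intervention that disagrees with $N$ may reveal very little. But since upstream vertices are visited first, its target is still a pivot when the pass ends. Every working graph is a simplification of $H$, so each pass costs $O(\hat m(H))$.

**Third phase.** Loops are found by intervening on certain pivots of $M$. The vertices that lose all their arrowheads in $H$ form an order ideal, which a second scan finds. Appendix F gives the details.

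**Theorem 2.** *Algorithm 1 is deterministic, runs in polynomial time, and identifies every $H\in\mathcal H$ with $O(\hat m(H)\log n)$ single-node interventions.*

**Corollary 1.** *Let $\pi^*$ be Algorithm 1. For every nonempty $\mathcal F\subseteq\mathcal H$ that is closed under simplification within $\mathcal H$,*
$$\max_{H\in\mathcal F}\iota_H(\pi^*)\le O(\log n)\cdot\min_\pi\max_{H\in\mathcal F}\iota_H(\pi).$$

Indeed, $\max_{\mathcal F}\hat m=\max_{\mathcal F}m$, and this is a lower bound for every $\pi$. The competing policy must identify the graph within $\mathcal H$, but it may be randomized, computationally unbounded and designed for $\mathcal F$. One may take $\mathcal F=\mathcal H$, or the graphs with at most $b$ bidirected and $u$ undirected edges, or the graphs in which such edges are confined to a given set of pairs. Algorithm 1 is not told $\mathcal F$.

## 5 Lower bounds

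Write $\omega(G)$ for the clique number of $G$.

**Theorem 3.** *For each of the four choices of hypothesis class:*

1. *Every $H$ satisfies $\hat m(H)\ge\sum_G\lfloor\omega(G)/2\rfloor$, where $G$ ranges over the components of $P^\circ$.*
2. *For all $t\ge1$ and $\ell\ge2$ there is a PAG on $n=t\ell$ vertices such that every policy $\pi$ has an instance $H$ with $\hat m(H)\le3t$ and $\iota_H(\pi)\ge t\log_3\ell$.*
3. *For infinitely many $n$, on the PAG with $P^\circ=K_n$, every policy $\pi$ has an instance $H$ with $m(H)=O(\log n)$ and $\iota_H(\pi)=\Omega(n/\log n)$.*

Part 2 shows that Theorem 2 is tight up to a constant, already for $t=1$ and up to $t=n^{1-\varepsilon}$ for fixed $\varepsilon>0$. Part 3 shows that neither Part 1 nor Theorem 2 holds with $m$ in place of $\hat m$.

## 6 Related Work

Work on intervention design has used two kinds of benchmark. The first is the verification number, studied for DAGs by Squires et al. (2020), Porwal et al. (2022) and Choo et al. (2022). Our first phase calls the policy of the last paper as a subroutine.

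The second is the cost of a design that works for all graphs of a given size or with given parameters. Kocaoglu et al. (2017) and Addanki et al. (2020) take this approach with latent variables, and Mokhtarian et al. (2023) with cycles. They use interventions on several variables and can recover more than the ancestral graph. Hou et al. (2026) study inference from single-target interventions under confounding and selection, with optimality measured by the number of constraints tested.

The closest setting to ours is that of Wang et al. (2022). They give complete orientation rules for the information that our interventions provide, and an active learning method that they evaluate empirically. For arbitrary knowledge about marks, complete orientation is NP-hard (Wang and Zhou, 2026). Our second phase needs only the sound rules (C1)–(C3).

Our structural tools build on Zhang and Spirtes (2005) and Zhang (2008). In particular, Lemmas 3–5 adapt arguments of the former paper, and the canonical simplification $L$ is a version of its loyal equivalent graph. Our treatment of cycles follows Mooij and Claassen (2020).

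Finally, there are connections outside causality. Theorem 1 resembles the fact that a member of a well-graded set family is determined by its fringes (Doignon and Falmagne, 1997), although Proposition 2 shows that our families need not be well-graded. Part of the third phase is an instance of the ideal identification problem of Linial and Saks (1985).

## 7 Discussion

We characterized verifying sets and gave a policy with a tight logarithmic guarantee when confounders, selection and feedback may all be present.

The results assume that the PAG is known and that answers are noiseless. The object identified is the $\sigma$-MAG, which does not record the edges inside a feedback loop or whether a directed edge is also confounded. Tests of conditional invariance can reveal more than the marks at the target (Kocaoglu et al., 2019). Our upper bounds remain valid when such tests are available, but our optimality claims concern policies that use the marks alone. A comparable theorem for those richer tests, and for finite samples, remains to be found.

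# Supplementary material

## A Local changes of MAGs

In an ancestral graph, a tail path whose first vertex lies on no undirected edge is a directed path. We use this without comment.

*Proof of Lemma 3.* Let $N$ be the MAG and $N'$ the new graph. By (t1), $N'$ is ancestral.

Suppose an inducing path of $N'$ joins nonadjacent vertices. It is not inducing in $N$, so it has the form $v_0,\dots,v_j=x,y,\dots$ with $j\ge1$. Let $i<j$ be the largest index such that $i=0$ or $v_i$ is not a parent of $y$. By (t2) or (t3), $v_i$ is adjacent to $y$. The mark $(y,v_i)$ is an arrowhead, since otherwise $v_i\in\mathrm{de}_N(v_{i+1})$ would violate (A1). Hence $i=0$ or $v_i\leftrightarrow y$. Going directly from $v_i$ to $y$ gives an inducing path of $N$ with the same endpoints, a contradiction.

By (t2), the unshielded colliders are unchanged. A path that is discriminating in both graphs can violate Lemma 1 only if it is discriminating for $x$ and uses the edge $xy$. By (t3), it would end with $y,x,e$, where $y\to e$. Then $(x,e)$ is a tail by (A1) in $N$, so $x$ is a noncollider in both graphs. ∎

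**Lemma 4.** *Let $N,M$ be equivalent MAGs. Let $x\to y$ be an arc of $N$ that satisfies (t1), and let $(x,y)$ be an arrowhead in $M$. Suppose that:*

1. *every bidirected edge of $N$ is bidirected in $M$;*
2. *no edge $z\to q$ of $N$, with $q$ a parent of $y$ in $N$, appears as $q\to z$ in $M$.*

*Then the arc satisfies (t2) and (t3).*

*Proof.* Otherwise $N$ has a path $z,q_1,\dots,q_r,y$ with $r\ge1$ and $q_r=x$, where $z,y$ are nonadjacent, all $q_i$ are parents of $y$, and $q_1,\dots,q_{r-1}$ are colliders. The path enters $x$ with an arrowhead, by (t1) if $r>1$.

Each $q_i$ has an arrowhead in $M$. This is assumed for $x$, and it follows from condition 1 for the others, since consecutive $q_i$ are spouses. So no $q_i$ lies on an undirected edge of $M$. The two conditions now show that every arrowhead of $N$ at a $q_i$ is present in $M$.

Let $j$ be least such that $(q_j,y)$ is an arrowhead in $M$. The path $z,q_1,\dots,q_j,y$ is an unshielded triple or is discriminating in both graphs. On it, $q_j$ is a collider in $M$ but not in $N$. This contradicts Lemma 1. ∎

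**Lemma 5.** *Let $x\to y$ be an arc of a MAG $N$, where $\mathrm{pa}(y)=\mathrm{pa}(x)\cup\{x\}$ and $x,y$ have the same spouses. Reversing it gives an equivalent MAG $N'$.*

*Proof.* Any third vertex with an edge into one of $x,y$ has an edge of the same kind into the other. Thus $\mathrm{de}_{N'}(v)\subseteq\mathrm{de}_N(v)$ for $v\ne y$, and $\mathrm{de}_{N'}(y)\subseteq\mathrm{de}_N(x)$. Also $y\notin\mathrm{de}_{N'}(x)$, because $N$ has no directed cycle. It follows that $N'$ is ancestral.

Suppose $N'$ violates (A3), and take a shortest offending path. If it contained both $x$ and $y$, one would be an inner vertex. Joining its neighbor on the far side directly to the other would shorten the path. So it contains at most one of them. After replacing $y$ by $x$ if $y$ is an inner vertex, it is inducing in $N$, a contradiction.

No unshielded collider uses the edge $xy$. Consider a path that is discriminating in both graphs and ends with $q,b,e$. The edge $qb$ is not $xy$, since it has an arrowhead at $q$ in both. The edge $be$ is not $xy$, since $q\to e$ would imply $q\to b$. Lemma 1 applies. ∎

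**Lemma 6.** *Let $N,N'$ be ancestral graphs with the same skeleton that differ only on edges inside a set $A$. Suppose that, in both, each vertex of $A$ has no spouse and its parents form a clique inside $A$. If $N$ is a MAG, then $N'$ is an equivalent MAG.*

*Proof.* If an inducing path has an inner vertex in $A$, both neighbors of that vertex on the path are its parents. They are therefore the endpoints, and they are adjacent. So an inducing path between nonadjacent vertices has its inner vertices outside $A$. Their descendants also lie outside $A$, so the path is inducing in both graphs. This proves (A3) for $N'$.

No vertex of $A$ is an unshielded collider. Having no spouse, it is also a noncollider on every path that is discriminating for it. Marks at other vertices agree, so Lemma 1 applies. ∎

## B Structure of the hypothesis class

In a $\sigma$-MAG, a block entered by a directed edge is a loop, so all its vertices are children of the entering vertex. Hence:

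$(*)$ *Each vertex of $\mathrm{de}_H(v)$ is reached from some vertex of the block of $v$ by a directed path of $H$, possibly of length zero.*

**Lemma 7.** *Let $H$ be a $\sigma$-MAG.*

1. *All resolutions of $H$ are equivalent MAGs. Let $P$ be their PAG.*
2. *$H$ satisfies (A1) and has the non-circle marks and the unshielded colliders of $P$. The edges of its non-free blocks lie in $P^\circ$.*
3. *If another $\sigma$-MAG $H'$ with PAG $P$ has the same marks at $v$, then $\mathrm{de}_{H'}(v)=\mathrm{de}_H(v)$.*

*Proof.* For part 1, swap consecutive vertices of a block using Lemma 5.

Choose a resolution in which $v$ is first in its block, if that block is non-free. It has the same marks at $v$ as $H$, and by $(*)$ the same set $\mathrm{de}(v)$. This gives (A1) and the claim about marks. No unshielded collider of a resolution uses an edge of a non-free block, and each such edge can be resolved in either direction. This proves part 2.

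For part 3, the same choice of resolutions lets us assume that $H,H'$ are MAGs. A shortest tail path $v=v_0,\dots,v_r$ in $H$ is chordless by (A1). Its inner vertices are therefore unshielded noncolliders in both graphs. The mark $(v_0,v_1)$ is a tail in $H'$. If $(v_{i-1},v_i)$ is a tail in $H'$, then so is $(v_i,v_{i+1})$: use (A2) if $v_{i-1}-v_i$, and the noncollider property if $v_{i-1}\to v_i$. So $v_r\in\mathrm{de}_{H'}(v)$. The reverse inclusion is symmetric. ∎

**Lemma 8.** *Let every block of $H$ be free or a loop. Suppose the undirected neighbors of $v$ form a nonempty clique, and let $H^-$ result from (M2) at $v$. Then $H$ is a $\sigma$-MAG with PAG $P$ iff $H^-$ is. If $H\in\mathcal H$, then $H^-\in\mathcal H$.*

*Proof.* The block $B$ of $v$ splits into $\{v\}$ and $B\setminus\{v\}$. The latter is free if $B$ is free, and a loop if $B$ is a loop.

If $B$ is non-free, every resolution of $H^-$ is a resolution of $H$, and Lemma 7 applies. If $B$ is free, resolve the other blocks identically in the two graphs. No tail path enters $B$ from outside, so one resolution is ancestral iff the other is. Apply Lemma 6 with $A=B$. ∎

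In particular, *canonical MAGs belong to $\mathcal H$*. This is clear if selection is allowed. Otherwise, repeated use of Lemma 8 gives a member of $\mathcal H$ without undirected edges. Then $P$ and the canonical MAGs have none.

**Lemma 9.** *Let $H$ have the skeleton, non-circle marks and unshielded colliders of $P$. Suppose that it satisfies (A1) and that its blocks are free or loops. Let $C$ be an induced subgraph of $P^\circ$ containing $v$. Then $C$ has a moral orientation that contains every directed edge of $H$ in $C$ and has the same marks at $v$ as $H$. For $C=P^\circ$, the resulting canonical MAG $L$ satisfies $L\preceq H$.*

*Proof.* First, if $a,b$ are adjacent in $P$ and have a common neighbor $u$ in $P^\circ$, then they are adjacent in $P^\circ$. Otherwise moral orientations starting at $a$ and at $b$ contain $a\to u\to b$ and $b\to u\to a$. By Lemma 2, the class would contain both $a\to b$ and $b\to a$, putting the edge in $P^\circ$ after all.

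Choose a topological order of $H$ in which $\mathrm{de}_H(v)$ comes last and begins with the block of $v$. Reorder the vertices of $C$ in each block so that each one's earlier $C$-neighbors within the block form a clique, with $v$ first in its block. This is possible by chordality (Tarjan and Yannakakis, 1984). Orient $C$ forward. This preserves the directed edges of $H$ and the marks at $v$.

Consider the earlier $C$-neighbors of a vertex $u$. If its block is free, they all lie in that block and form a clique. If its block is a loop, each is in the loop or has an edge into $u$ in $H$. Two of the latter kind are adjacent, since an unshielded collider does not have circles in $P$. A vertex of the loop is adjacent to all the others. By the first paragraph, they form a clique of $C$. So the orientation is moral.

Finally, a directed edge of $H$ with a non-circle mark in $P$ has the same direction in $L$. The bidirected and undirected edges of $L$ appear in $P$, and hence in $H$. ∎

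**Lemma 10.** *Let $M$ be a MAG with PAG $P$. Let $N$ be an ancestral graph obtained by directing some bidirected edges of $M$, with every new tail at a circle of $P$. Then $N$ is a MAG with PAG $P$.*

*Proof.* Lemma 9 applies to $N$ and gives a canonical $L\preceq N$. Let $A$ be the set of endpoints of undirected edges of $N$. In $L$, all edges between $A$ and its complement are directed out of $A$, and no vertex of $A$ has a spouse or is an unshielded collider. Making all edges inside $A$ undirected gives an ancestral graph $L'$. By Lemma 6, it is a MAG with PAG $P$.

The graph $N$ is $L'$ with some arcs made bidirected. Change these arcs one at a time, in increasing order of the distance between their endpoints in a topological order of $L'$. Each satisfies (t1) when its turn comes. Indeed, any other directed path between its endpoints would consist of shorter edges that are still directed, so it would survive in $N$ and violate (A1). Every tail of $M$ is a tail of the current graph, so Lemma 4 applies with $M$. Lemma 3 completes the step. ∎

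## C Proof of Proposition 1

Choose a linear order on each strongly connected component of $\mathcal G$, and call this choice $\tau$. Form the DAG $\mathcal G_\tau$ by making each component a complete DAG in that order, and making each outside parent of a component a parent of all its vertices. Then d-separation in $\mathcal G_\tau$ equals $\sigma$-separation in $\mathcal G$ (Mooij and Claassen, 2020). Also, $M_\tau=H(\mathcal G_\tau)$ is a MAG encoding these separations on $V$ given $S$ (Richardson and Spirtes, 2002). Let $P$ be the common PAG of the $M_\tau$.

*Part 1.* We may give each ancestor of $S$ its own new selection child. This changes neither the separations nor $H=H(\mathcal G)$, and it makes the ancestors of $S$ the same in every $\mathcal G_\tau$. Ancestors in $\mathcal G_\tau$ are ancestors in $\mathcal G$, and a vertex placed first in its component keeps all its descendants. Thus
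$$T(H)=\bigcup_\tau T(M_\tau).$$

The graph $H$ satisfies (A1) by transitivity. A block containing an ancestor of $S$ consists of such ancestors and is free. Every other block is the observed part of a strongly connected component, so it is a clique.

Let $x,x'$ lie in a block of the second kind, and let $z\mathrel{*\!\!\to}x$ in $H$. Whether $x$ is a collider on $z,x,x'$ in $M_\tau$ depends on $\tau$. So $z$ is adjacent to $x'$. Since $x,x'$ have the same ancestors and descendants, the edges $zx$ and $zx'$ are of the same kind. The block is therefore a loop. This also proves admissibility.

Order these loops by $\tau$. The result is ancestral, and it arises from $M_\tau$ by directing bidirected edges. Each new tail occurs in some $M_{\tau'}$, so it is at a circle. By Lemma 10, the result is a MAG with PAG $P$. By repeated use of Lemma 8, $H$ is a $\sigma$-MAG with PAG $P$.

*Part 2.* Given $H\in\mathcal H$, designate each nonsingleton block as free or as a loop, in an allowed way. Keep the directed edges. Replace each bidirected edge by a latent common parent, each edge of a designated free block by a common selection child, and each edge of a designated loop by a directed two-cycle. Call the result $\mathcal G$.

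Ordering the designated loops of $H$ by $\tau$ gives a MAG $R$, by Lemma 8. The same construction applied to $R$ gives a DAG whose MAG is $R$ (Richardson and Spirtes, 2002). View a latent common parent as a bidirected edge. Since loop vertices share their parents and spouses, $\mathcal G_\tau$ differs from that DAG only by bidirected edges between all pairs within some loops.

A shortest inducing path between vertices nonadjacent in $R$ uses no such edge. One end of the edge would be a collider, and its other neighbor on the path also has an edge into the other end, bidirected if the first one was. So the collider could be skipped. Hence $H(\mathcal G)$ has the skeleton of $H$. It has the marks of $H$ by (A1).

*Part 3.* If $v$ is not an ancestor of $S$, the first collider on any path from $r$ blocks it. The open paths from $r$ are then exactly the directed ones. If $v$ is an ancestor of $S$, take an open path from $v$ to its neighbor $w$. It stays open when $r\to v$ is prefixed. ∎

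## D Proof of Theorem 1

Let $I_0$ be the set of vertices at which some move produces another member of $\mathcal H$. Every vertex of $I_0$ is a pivot, and every VIS contains every pivot. So it suffices to show that $I_0$ is a VIS. There are $O(n^2)$ moves and each can be tested in polynomial time, which gives the last claim of the theorem.

Let $H'\in\mathcal H$ agree with $H$ at $I_0$, and fix a topological order of $H$. By Lemma 8, *every vertex of a nonsingleton block that is a clique lies in $I_0$*. We prove $H'=H$ in four steps.

**Bidirected edges of $H$ are bidirected in $H'$.** Suppose $u\leftrightarrow w$ in $H$, but $(u,w)$ is a tail in $H'$. Let $p$ be the earliest vertex that has $u\in\mathrm{de}_H(p)$ and has a spouse in $\mathrm{de}_H(w)$. The vertex $u$ is a candidate. By (A1), $w\notin\mathrm{de}_H(p)$. In $H'$, any descendant set containing $u$ contains $w$. So $p\notin I_0$, by Lemma 7. Since $p$ has an arrowhead, its block is a loop, and hence a singleton.

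Apply (M1) at $p$ with this $w$. Loops remain loops, since $\mathrm{de}_H(w)$ is a union of blocks. Make the same change in a resolution $R$ of $H$, obtaining $R^+$.

The graph $R^+$ is ancestral. A violation of (A1) would be an arrowhead $(x,y)$ with $p\in\mathrm{de}_H(x)$ and $y\in\mathrm{de}_H(w)$. The mark $(y,x)$ cannot be a tail, since $u\notin\mathrm{de}_H(w)$. So $x\leftrightarrow y$ in $R^+$ and in $H$. Then $x\ne p$, and $x$ is an earlier candidate, a contradiction.

The new tails are at circles of $P$. To see this, take $L$ from Lemma 9 with $v=w$. The mark $(u,w)$ is a circle of $P$, so $L$ contains $u\to w$. It also directs $w$ to every other vertex of the block of $w$. By $(*)$, $u\in\mathrm{de}_L(p)$ and $\mathrm{de}_H(w)\subseteq\mathrm{de}_L(w)$. So each new tail is a tail of $L$.

By Lemma 10, the move stays in $\mathcal H$. Thus $p\in I_0$, a contradiction.

**Undirected edges of $H$ are undirected in $H'$.** Suppose an edge inside a block $B$ of $H$ has an arrowhead in $H'$. Among the vertices with such an arrowhead, choose $v$ last in a topological order of $H'$. Then $v$ has no $H'$-child in $B$, and its block in $H'$ is a loop.

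Each neighbor of $v$ in $B$ is in this loop or has an edge into $v$ in $H'$. Two of the latter kind are adjacent, since $v$ is not a collider between them in $H$. So these neighbors form a clique. Lemma 8 gives $v\in I_0$, a contradiction.

**Tails of $H$ are tails of $H'$.** Otherwise some directed edge of $H$ loses its tail. Let $Y$ be the earliest block entered by such an edge, and let $x$ be the latest vertex that loses a tail into $Y$. The block $Y$ is a loop, so $x$ is a parent of all its vertices $y_1,\dots,y_t$, listed in order. Since $Y$ lies within a block of $H'$, (A1) shows that all marks $(x,y_i)$ are arrowheads in $H'$.

The block of $x$ in $H'$ is a loop and contains the block of $x$ in $H$. The latter is therefore a clique. As $x\notin I_0$, it is a singleton.

Resolve both $H$ and $H'$ along the fixed order, obtaining $R$ and $R'$. Starting from $R$, make $x\to y_1,\dots,x\to y_t$ bidirected in turn. We check the hypotheses of Lemma 4, with $M=R'$, at step $i$.

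- Another directed path from $x$ to $y_i$ would first enter $Y$ from a vertex later than $x$. By the choice of $Y$ and $x$, its part up to that entry is a tail path in $H'$. This contradicts (A1). So (t1) holds.
- Bidirected edges of $H$ persist in $R'$. If $i>1$, then $Y\subseteq I_0$, so the edges $xy_j$ with $j<i$ are also bidirected in $R'$.
- Suppose $z\to q\to y_i$ in the current graph, but $q\to z$ in $R'$. Resolved edges point forward, so $q\to z$ is in $H'$. Thus $z\to q$ is a directed edge of $H$ that loses its tail. By the choice of $Y$, we have $q\in Y$. Then $t\ge2$ and $q\in I_0$, although its marks differ.

By Lemmas 3 and 4, move (M3) at $x$ with block $Y$ stays in $\mathcal H$. Thus $x\in I_0$, a contradiction.

**Arrowheads of $H$ are arrowheads of $H'$.** Otherwise let $y$ be the earliest vertex whose marks differ. It has an arrowhead in $H$ and is not in $I_0$, so its block in $H$ is a singleton. By the previous steps, its differing marks lie on edges $w\to y$ that are undirected in $H'$. Let $W$ be the set of these $w$, and let $B'$ be the block of $y$ in $H'$. Every parent of $y$ in $H$ has the same marks in both graphs. There are two cases.

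*$B'$ is free and selection is allowed.* Then $y$ has no spouse in $H$, and $W$ is its whole parent set. This set is a clique, since $y$ is not an unshielded collider in $H'$. Its vertices have no arrowheads, so it lies in one free block of $H$. Move (M4) at $y$ with that block creates a free block.

*$B'$ is a loop and feedback is allowed.* Then $W$ is an undirected clique in both graphs. It is a whole block of $H$, because any vertex of that block lies in $B'$, is adjacent to $y$, and is a parent of $y$ in $H$ by (A1).

Take $w\in W$ and $z\notin W\cup\{y\}$. The vertex $z$ has an edge into $y$ in $H$ iff it has one in $H'$, and the same is true for $w$. Since $B'$ is a loop, $z\mathrel{*\!\!\to}y$ in $H$ iff $z\mathrel{*\!\!\to}w$ in $H$. If $z\to w$ in $H$, then $z\to y$ by (A1). If $z\to y$ in $H$, then $z\to y$ and $z\to w$ in $H'$, and so $z\to w$ in $H$. Hence (M4) at $y$ with block $W$ creates a loop.

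In both cases, (M2) at $y$ undoes the move. By Lemma 8, the move stays in $\mathcal H$. Thus $y\in I_0$, a contradiction. ∎

## E Proof of Proposition 2

Let $i,j$ range over $\{1,2\}$, and write $\bar\jmath=3-j$. Define a DAG $D$ on the ten vertices $u_i,a_{ij},z_j,c_i$. It has the edges $u_i\to a_{ij}\to z_j$. In addition, the parents of $c_i$ are $u_i$, all four vertices $a_{i'j}$, and $z_1,z_2$.

For a permutation $\rho$ of $\{1,2\}$, obtain $M_\rho$ by making the following edges bidirected, for each $i$ and with $j=\rho(i)$:
$$u_i\to a_{i\bar\jmath},\qquad z_j\to c_i,\qquad a_{ij}\to c_i,\qquad u_i\to c_i.$$

Make the changes from left to right. Each satisfies (t1). In the first three kinds, the vertex at the tail end has no spouse and all its parents are adjacent to the other end, which gives (t2) and (t3). In the fourth, the only vertex with an edge into $u_i$ is $a_{i\bar\jmath}$. It is adjacent to $c_i$ and has only one arrowhead, so (t2) and (t3) hold again. By Lemma 3, both graphs $M_\rho$ are MAGs equivalent to $D$.

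The two graphs differ in twelve marks, six for each $i$. Consider changing one of them in $M_\rho$, again with $j=\rho(i)$.

- A tail at $(u_i,a_{i\bar\jmath})$, $(a_{ij},c_i)$ or $(z_j,c_i)$ creates a directed path from $u_i$ to its spouse $c_i$.
- An arrowhead at $(a_{i\bar\jmath},c_i)$ violates (A1), because $a_{i\bar\jmath}\to z_{\bar\jmath}\to c_i$.
- An arrowhead at $(u_i,a_{ij})$ creates the unshielded collider $a_{i1}\leftrightarrow u_i\leftrightarrow a_{i2}$.
- An arrowhead at $(z_{\bar\jmath},c_i)$ creates the unshielded collider $c_1\leftrightarrow z_{\bar\jmath}\leftrightarrow c_2$.

Each change leaves the equivalence class. ∎

## F Proof of Theorem 2

Let $k=\hat m(H)$. Every $N\in\mathcal H$ with $N\preceq H$ has at most $k$ pivots. We bound each phase in turn.

### F.1 First phase

For a moral orientation $D$ of $P^\circ$, let $\nu(D)$ be the least number of vertices whose marks distinguish $D$ from all other moral orientations. This is its verification number under causal sufficiency. We use two published facts.

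- The moral orientations that agree with given single-node answers are obtained by fixing the directed edges of the interventional essential graph $E$ and orienting each of its chain components morally. These components are induced subgraphs, and $E$ is computable in polynomial time (Hauser and Bühlmann, 2012).
- A deterministic polynomial-time policy identifies $D$ with $O(\nu(D)\log n)$ single-node interventions (Choo et al., 2022).

**Lemma 11.** *The first phase finds a canonical $L\preceq H$ with $O(k\log n)$ interventions. Its orientation $D$ of $P^\circ$ satisfies $\nu(D)\le k$.*

*Proof.* We maintain that the reported answers are consistent and that no directed edge of $E$ is opposite to a directed edge of $H$. Suppose the policy asks for $v$. Apply Lemma 9 to every chain component, preserving the marks at $v$ in the component that contains it. Together with the directed edges of $E$, this gives a moral orientation that fits all answers, including the new one. It contains every directed edge of $H$ in $P^\circ$. So the invariant is preserved.

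At the end, all answers are true for one orientation $D$. The run is therefore exactly the run of the DAG policy on $D$. As in Lemma 9, the corresponding canonical MAG satisfies $L\preceq H$. A VIS for $L$ distinguishes it from all other canonical MAGs, so $\nu(D)\le m(L)\le k$. ∎

### F.2 Second phase

Recall that $T(M)=T(H)\cap T(L)$. Thus $M$ is $H$ with each undirected edge replaced by its counterpart in $L$. In particular, $M$ and $L$ have the same undirected edges.

**Lemma 12.** *The graph $M$ is a MAG in $\mathcal H$. If $N$ has the same skeleton, satisfies (A1), and has $T(M)\subseteq T(N)\subseteq T(L)$, then $N$ is a MAG in $\mathcal H$ and $N\preceq H$.*

*Proof.* The graph $L$ orders each non-free block of $H$ linearly, which defines a resolution $R$. The graphs $M$ and $R$ differ only inside the union $A$ of the free blocks. No tail path enters $A$, and the marks of $M$ at $A$ are those of $L$. Hence $M$ is ancestral. No vertex of $A$ has a spouse or is an unshielded collider, so Lemma 6 applies.

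The graph $N$ is ancestral and is obtained by directing bidirected edges of $M$. Its new tails occur in $L$, so they are at circles. Apply Lemma 10. Both $M$ and $N$ have the blocks of $L$, which are admissible, and $N\preceq M\preceq H$. ∎

The set $\mathrm{de}_M(p)$ is computable from the marks of $M$ at $p$. By the proof of Lemma 7, it consists of $p$ and the ends of those tail paths of $L$ that start with a tail of $M$ at $p$ and have all consecutive triples unshielded. Only vertices on no undirected edge can have a nonempty shadow. For these the paths are directed, and a search over edges finds their ends.

**The working graph.** By (1), $T(M)\subseteq T(N)\subseteq T(L)$, and no tail path of $N$ leaves $\mathrm{de}_M(p)$ for $p\in Q$. Therefore
$$\mathrm{de}_N(p)=\mathrm{de}_M(p)\qquad(p\in Q).\tag{2}$$
The same closure property shows that no arrowhead created by (1) violates (A1). The other arrowheads belong to $L$, so they do not violate it either. By Lemma 12, $N$ always has at most $k$ pivots.

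Every certified arc is an arc of $M$. For (C1), this follows from Lemma 4. For (C2) and (C3), it follows from (A1) in $M$.

**Lemma 13.** *After the pass with threshold $\theta$, at most $k(\theta-1)$ arcs are uncertified.*

*Proof.* Just after its turn, a vertex $v$ has fewer than $\theta$ arcs in its shadow. If we intervened on it, the shadow is empty by (2) and (C3). We claim that the shadow does not grow during the rest of the pass.

The remaining targets are later than $v$, so they change marks only at vertices later than $v$. We show by induction that every newly certified arc $x\to y$ has $y$ later than $v$.

- Conditions (t1)–(t3) depend only on the skeleton and on marks at vertices earlier than $y$. So (C1) cannot become newly applicable unless $y$ is later than $v$.
- A new application of (C2) uses a newly certified arc on a directed path to $y$.
- A new application of (C3) uses either a new target $p$, or a newly certified arc on a directed path to $p$. In both cases $p$ is later than $v$, and so is $y$.

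Thus $\{x:x\Rightarrow v\}$ does not change. The set of uncertified arcs and $\mathrm{de}_N(v)$ can only shrink. This proves the claim, so all shadows have size at most $\theta-1$ when the pass ends.

Now take an uncertified arc $x\to y$ and a longest directed path from $x$ to $y$ in $N$. Each arc on this path satisfies (t1). By (C2), some arc on it is uncertified. Let $v\to w$ be the first. Since (C1) does not apply, it also satisfies (t2) and (t3). By Lemma 3, $v$ is a pivot of $N$. Moreover, $x\Rightarrow v$ and $y\in\mathrm{de}_N(v)$. So the shadows of at most $k$ vertices cover all uncertified arcs. ∎

**Lemma 14.** *In each pass, at most $k$ interventions change $N$.*

*Proof.* Suppose the intervention on $v$ changes $N$. Then it changes a mark at $v$. Otherwise, by (2) and (A1), the old $N$ already had the marks of $M$ at $v$. Lemma 7 would give $\mathrm{de}_N(v)=\mathrm{de}_M(v)$, and (1) would change nothing.

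Among the arcs $v\to w$ that this intervention makes bidirected, choose the one with $w$ latest. Let $N^*$ be the working graph at the end of the pass. We show that restoring $v\to w$ in $N^*$ preserves (A1).

If it does not, $N^*$ has an arrowhead $(x,y)\ne(v,w)$ with $v\in\mathrm{de}_{N^*}(x)$ and $y\in\mathrm{de}_{N^*}(w)$. This mark is a tail in $L$. So some $p\in Q$ satisfies $x\in\mathrm{de}_M(p)$ and $y\notin\mathrm{de}_M(p)$. By (2), every such $p$ satisfies
$$v\in\mathrm{de}_M(p),\qquad w\notin\mathrm{de}_M(p).$$

If $p\ne v$, then $p$ precedes $v$ in the order. It was therefore used before $v$, in this pass or an earlier one, and $v\to w$ would already have been made bidirected. So $v$ is the only such $p$. It follows that $x=v$ and that $v\leftrightarrow y$ was created by the intervention on $v$. But $y$ is later than $w$, a contradiction.

By Lemma 12, the restored graph is in $\mathcal H$. Hence every target that changed $N$ during the pass is a pivot of $N^*$. ∎

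**Lemma 15.** *Algorithm 2 returns $M$ after at most $6k\log_2n$ interventions.*

*Proof.* If $k=0$, the covering argument of Lemma 13 shows that all arcs are certified at the start. Assume $k\ge1$.

A pass with threshold $\theta$ starts with fewer than $2k\theta$ uncertified arcs. This follows from the choice of $J$ for the first pass, and from Lemma 13 for the others. An intervention that leaves $N$ unchanged certifies at least $\theta$ arcs, by (2) and (C3). So there are fewer than $2k$ of these. With Lemma 14, each pass costs at most $3k$.

There are $J+1\le2\log_2n$ passes. After the last, every arc is certified, so $N=M$. ∎

### F.3 Third phase

**Lemma 16.** *Given $M$, one can find $H$ in polynomial time with at most $k+3k(1+\log_2n)$ interventions.*

*Proof.* The graph $H$ is $M$ with some directed edges made undirected.

*Loops.* If feedback is allowed, intervene on every $y$ for which some arc $x\to y$ of $M$ satisfies the hypothesis of Lemma 5. Making that arc undirected creates a loop and stays in $\mathcal H$, by Lemma 8. So these targets are pivots of $M$, and there are at most $k$ of them. They include all vertices but the first in every loop of $H$ that $M$ orders linearly.

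The marks of $H$ and $M$ can differ at a remaining vertex only if it belongs to
$$F=\{v:\ v\text{ has an arrowhead in }M\text{ and none in }H\}.$$
If selection is not allowed, every block of $H$ is a loop ordered linearly by $M$, and we are done.

*Free blocks.* Suppose selection is allowed. Let $Z$ consist of the vertices $y$ that have a parent in $M$ and satisfy the following condition: every $z$ with $y\in\mathrm{de}_M(z)$ has no spouse, and its parents form a clique. Order $Z$ by ancestry in $M$. An *ideal* is a subset of $Z$ closed under taking ancestors in $Z$.

For an ideal $X$, let $M_X$ be $M$ with all edges into $X$ made undirected. Put $A=\{z:\mathrm{de}_M(z)\cap X\ne\emptyset\}$. No tail path enters $A$, and no vertex of $A$ has an arrowhead in $M_X$. So $M_X$ is ancestral, and $M_X\in\mathcal H$ by Lemma 6. Consequently, the maximal elements of $X$ and the minimal elements of $Z\setminus X$ are pivots of $M_X$.

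The set $F$ is an ideal, because the ancestors of a vertex in a free block of $H$ lie in that block. For every ideal $X\subseteq F$ we have $M_X\preceq H$, so there are at most $k$ such maximal and minimal elements. An intervention on $v\in Z$ tells us whether $v\in F$.

Maintain an ideal $X\subseteq F$ and a set $U$ of undecided vertices, initially $\emptyset$ and $Z$. For $\theta=2^{\lfloor\log_2n\rfloor},\dots,2,1$, scan $Z$ in reverse topological order. Intervene on $v\in U$ if $|\mathrm{de}_M(v)\cap U|\ge\theta$. If $v\in F$, move $v$ and its undecided ancestors into $X$. Otherwise, remove $\mathrm{de}_M(v)$ from $U$.

The targets with positive answers in a pass are maximal in $X$ when the pass ends, so there are at most $k$. At that time, each undecided vertex has fewer than $\theta$ undecided descendants, counting itself. Each also descends from an undecided minimal element of $Z\setminus X$. Hence $|U|\le k(\theta-1)$.

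A negative answer removes at least $\theta$ vertices. As in Lemma 15, each pass therefore costs at most $3k$. After the last pass, $U=\emptyset$ and $X=F$. ∎

Lemmas 11, 15 and 16 give $O(k\log n)$ interventions in total, and every step takes polynomial time. The policy is deterministic and returns the true graph for every member of $\mathcal H$, so its targets form a VIS. This proves Theorem 2. ∎

## G Proof of Theorem 3

*Part 1.* Lemma 11 gives $\hat m(H)\ge\nu(D)$ for a moral orientation $D$ of $P^\circ$. Squires et al. (2020, Theorem 2) prove that $\nu(D)\ge\sum_G\lfloor\omega(G)/2\rfloor$.

*Part 2.* Take $t$ disjoint paths with $\ell$ vertices each. Consider the $\ell^t$ equivalent DAGs that orient each path away from a chosen root.

The roots and their neighbors form a VIS. Indeed, let $a,b,c$ be consecutive and suppose $a\to b$ is known. Then $(b,c)$ is a tail, since there are no unshielded colliders. The edge $bc$ cannot be undirected, since its block would be neither free nor a loop. So $b\to c$, and we continue along the path. Each of these DAGs therefore has $\hat m=m\le3t$.

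Within this family, an intervention has at most three possible answers. Under the uniform distribution, the entropy bound shows that every deterministic policy uses at least $\log_3(\ell^t)$ interventions on average. Averaging over the random choices gives the claim for randomized policies.

*Part 3.* Let $j\ge4$ be even and $n=j+\binom{j}{j/2}$, so that $j=\Theta(\log n)$. Choose a set $K$ of $j$ vertices. Assign to the other vertices $v$ distinct subsets $A_v\subseteq K$ of size $j/2$. On the complete skeleton, put $p\to v$ when $p\in A_v$, and make every other edge bidirected. The result $H$ is a MAG. By Lemma 1, it is equivalent to every complete DAG, so $P^\circ=K_n$.

The set $K$ is a VIS. Suppose $H'$ agrees with $H$ at $K$ and has a tail $(v,w)$ with $v\notin K$. By Lemma 7, $w\in\mathrm{de}_H(p)$ for all $p\in A_v$. If $w\notin K$, this says $A_v\subseteq A_w$, which is false. If $w\in K$, it says $A_v\subseteq\{w\}$, which is also false. So $m(H)\le j$. Each vertex of $K$ is a pivot, since any one of its outgoing edges can be made bidirected.

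Now relabel the vertices uniformly at random. A policy cannot stop before it intervenes in $K$. Until then, every answer consists of arrowheads only. The expected number of interventions up to the first target in $K$ is thus at least $(n+1)/(j+1)$. For every policy, some relabeling attains this bound, which is $\Omega(n/\log n)$. ∎
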